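\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\tr}{tr}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\OO}{\mathrm{O}}
\newcommand{\Pos}{\mathrm{P}(n)}
\newcommand{\Symm}{\mathrm{S}(n)}
\newcommand{\pair}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}

\title[Polar decomposition through balanced factorizations]
{Polar Decomposition of Matrices Through Balanced Factorizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An invertible real matrix factors uniquely into a positive definite matrix and
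a matrix that preserves a given centered, non-degenerate Gaussian distribution.
The first factor solves an optimal transport problem among linear maps.
Modin derived this polar decomposition from the convergence of an entropy
gradient flow.

Here we give a short proof that starts from the shortest factorization
$A=X^\top Y$. One differentiation shows that $A=(X^\top X)(X^{-1}Y)$ is the
polar decomposition, and one completed square gives optimality and uniqueness.
No eigenvalues, matrix square roots, induction, or second variations are used.
Modin's convergence theorem for the flow, with both exponential estimates and
the same constant, then follows from a single contraction estimate.
\end{abstract}

\maketitle

\section{Introduction}

Few matrix decompositions are at home in as many subjects as the polar
decomposition. It arose in elasticity, was put in matrix form by
Autonne~\cite{Au}, and is now a standard computational tool~\cite{Hi}.
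It is also the linear model of Brenier's factorization of maps~\cite{Br}, and
its positive factor is the optimal transport map between two Gaussian
distributions~\cite{DL,OP}.

The usual proof is \emph{spectral}: one diagonalizes $AA^\top$ and extracts a
square root. W\'ojcik~\cite{Wo} gave a proof without square roots.
There is also a \emph{variational} tradition, which goes back to Grioli's
minimum property of the orthogonal factor (see~\cite{NLM}) and includes the
elementary proofs of Martins and Podio-Guidugli~\cite{MP79,MP80}.
Finally, Modin~\cite{Mo} gave a \emph{dynamical} proof, in which the positive
factor is the limit of an entropy gradient flow. His argument goes through a
Riemannian submersion, Hessian bounds on two manifolds, a transversality lemma,
and general convergence results for gradient flows.

In this paper we prove Modin's two theorems on the polar decomposition of
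matrices \cite[Thms.~2.7 and~2.14]{Mo} by lighter means. The idea is already
visible for numbers. The points of the hyperbola $xy=a$ closest to the origin
satisfy $x^2=y^2$, so $a=x^2\cdot(y/x)$ is the product of a positive number and
a sign. We shall see that the same sentence, read for matrices, proves the
existence of the polar decomposition.

Let us fix the ingredients. All matrices are real and of size $n\times n$.
We write $\Symm$ for the symmetric matrices and $\Pos\subset\Symm$ for the open
cone of positive definite ones. The only factorization we take for granted is
\begin{equation}\label{eq:gram}
  \Pos=\{X^\top X\mid X\in\GL(n)\}.
\end{equation}
This just says that an inner product has an orthonormal basis: if the columns
of $C$ are orthonormal for $x^\top Py$, then $C^\top PC=I$, and we take
$X=C^{-1}$. From analysis we use that a non-empty closed subset of a Euclidean
space has a point nearest to the origin. For the flow we also use that a
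solution of a smooth differential equation can be continued as long as it stays
in a compact subset of the domain.

\subsection{Contributions}
Both theorems below are known; the contribution is the proof. For invertible
$A$ and arbitrary positive definite covariance matrices, we give
\begin{itemize}
\item a proof of existence, uniqueness, and optimality of the polar
  decomposition, in which symmetry and positivity of the first factor hold by
  construction (Theorem~\ref{thm:polar});
\item a proof of exponential convergence of the lifted entropy flow, including
  the fact that the flow exists for all positive times inside the cone, which
  is left implicit in~\cite{Mo} (Theorem~\ref{thm:flow}).
\end{itemize}
The decomposition of diffeomorphisms and the Fisher--Rao decompositions, also
discussed in~\cite{Mo}, are not treated here.

The following ideas are borrowed, although no proof below relies on the works
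cited.
\begin{itemize}
\item Factorizations of least norm are \emph{balanced}. This is an instance of
  the principle of Kempf and Ness~\cite{KN}, developed for matrix
  factorizations by Helmke and Moore~\cite[Ch.~6]{HM}. The differentiation in
  Lemma~\ref{lem:balanced} is the standard one; see Lindsey and
  Menon~\cite{LM}, who take the singular value decomposition as their starting
  point. We reverse the direction and use balancing to produce the polar
  decomposition. We have not found this use in the literature.
\item The function we minimize is a reparameterization of one studied by
  Bhatia, Jain, and Lim~\cite[Thm.~2]{BJL}; see Remark~\ref{rem:compare}.
\item Contraction and decay of speed are classical for monotone vector
  fields~\cite{Bz}. Recovering an entropy by integrating its dissipation is
  the device of Bakry and \'Emery~\cite{BE}.
\end{itemize}

\section{Balanced factorizations and the polar decomposition}

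\subsection{Linear optimal transport}
Fix $\Sigma_0\in\Pos$, and for arbitrary matrices $U,V$ put
\[
  \pi(U)=U\Sigma_0U^\top,\qquad
  \pair{U,V}=\tr(U\Sigma_0V^\top),\qquad
  \norm{U}^2=\pair{U,U}=\tr\pi(U).
\]
The form $\pair{\cdot,\cdot}$ is an inner product, because $\norm{U}^2$ is the
sum of $u\Sigma_0u^\top$ over the rows $u$ of $U$. It is the metric called
$\mathcal G$ in~\cite{Mo}, with distance $d(U,V)=\norm{U-V}$.
The map $x\mapsto Bx$ carries the centered Gaussian with covariance $\Sigma_0$
to the one with covariance $\pi(B)$, at mean squared cost $\norm{I-B}^2$.
Optimal transport by linear maps therefore takes the following form.

\begin{problem}\label{prob:omt}
For $\Sigma_1\in\Pos$, minimize $J(B)=\norm{I-B}^2$ over the \emph{fiber}
$\{B\in\GL(n)\mid \pi(B)=\Sigma_1\}$.
\end{problem}

Let $\OO(n,\Sigma_0)=\{Q\mid \pi(Q)=\Sigma_0\}$; for $\Sigma_0=I$ this is the
orthogonal group. Directly from the definitions, for invertible $X$ and any $Y$,
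\begin{equation}\label{eq:fiber}
  \pi(Y)=\pi(X)\iff X^{-1}Y\in\OO(n,\Sigma_0),
\end{equation}
and in that case $\norm{Y}=\norm{X}$.

\subsection{Polar decomposition of matrices}
The key is that the two factors of a shortest factorization lie in the same
fiber.

\begin{lemma}\label{lem:balanced}
Every $A\in\GL(n)$ can be written $A=X^\top Y$ with $\pi(X)=\pi(Y)$.
\end{lemma}

\begin{proof}
The set of pairs $(X,Y)$ with $X^\top Y=A$ is closed and contains $(I,A)$.
Choose a pair in it that minimizes $\norm{X}^2+\norm{Y}^2$, and let
$D=\pi(X)-\pi(Y)$. Since $D$ is symmetric, the pair
$\big((I+tD)X,\,(I+tD)^{-1}Y\big)$ also belongs to the set for small $|t|$.
The derivative of its cost at $t=0$ must vanish:
\[
  0=2\pair{DX,X}-2\pair{DY,Y}=2\tr\big(D\pi(X)-D\pi(Y)\big)=2\tr(D^\top D).
\]
Hence $D=0$.
\end{proof}

\begin{theorem}[Polar decomposition]\label{thm:polar}
For every $\Sigma_0\in\Pos$ and $A\in\GL(n)$ there is exactly one pair
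$P\in\Pos$, $Q\in\OO(n,\Sigma_0)$ with $A=PQ$. Moreover, $P$ is the only
minimizer in Problem~\ref{prob:omt} for $\Sigma_1=A\Sigma_0A^\top$.
\end{theorem}

\begin{proof}
Take $X$ and $Y$ from Lemma~\ref{lem:balanced}. They are invertible because $A$
is, and by \eqref{eq:gram} and \eqref{eq:fiber}
\[
  A=(X^\top X)(X^{-1}Y)
\]
is a decomposition of the required kind.

Now let $A=PQ$ be any such decomposition, and write $P=X^\top X$ by
\eqref{eq:gram}. By \eqref{eq:fiber}, the fiber of $\Sigma_1$ consists of the
matrices $PU$ with $U\in\OO(n,\Sigma_0)$. Since $\norm{PU}=\norm{P}$,
$\norm{XU}=\norm{X}$, and $\pair{I,PU}=\pair{X,XU}$, we get
\begin{equation}\label{eq:square}
  J(PU)-J(P)=2\pair{X,X}-2\pair{X,XU}=\norm{X-XU}^2 .
\end{equation}
This is positive unless $U=I$, so $P$ is the only minimizer of $J$ on the
fiber. In particular $P$ is determined by $A$, and then so is $Q=P^{-1}A$.
\end{proof}

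It follows that the cone $\Pos$ meets each fiber exactly once, which is the
section property of \cite[Lem.~2.6]{Mo}.

\begin{corollary}\label{cor:section}
For all $\Sigma_0,\Sigma_1\in\Pos$ there is exactly one $P\in\Pos$ with
$P\Sigma_0P=\Sigma_1$.
\end{corollary}

\begin{proof}
Write $\Sigma_i=X_i^\top X_i$. Then $A=X_1^\top X_0^{-\top}$ satisfies
$\pi(A)=\Sigma_1$. By \eqref{eq:fiber}, a matrix $P\in\Pos$ satisfies
$\pi(P)=\Sigma_1$ precisely when it is the first factor in a polar
decomposition of $A$.
\end{proof}

\begin{remark}\label{rem:compare}
Let us see which steps of the other arguments have disappeared.
\begin{enumerate}
\item The spectral proof builds the solution
  $\Sigma_0^{-1/2}(\Sigma_0^{1/2}\Sigma_1\Sigma_0^{1/2})^{1/2}\Sigma_0^{-1/2}$.
  It needs the existence of an eigenvector, an induction on the dimension, and
  then arguments for uniqueness and optimality. Here the existence and
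  uniqueness of square roots is an output: take $\Sigma_0=I$ in
  Corollary~\ref{cor:section}.
\item The direct variational proof minimizes $J$ on the compact fiber. Every
  symmetric matrix in the fiber is then a critical point, and generically there
  are $2^n$ of them. After symmetry has been derived, a second argument, by
  reflections or a second variation, must establish positivity. In
  Lemma~\ref{lem:balanced} every critical point is a good one, and $X^\top X$
  is symmetric and positive definite by its form.
\item In the variable $P=X^\top X$, our cost $\norm{X}^2+\norm{Y}^2$ equals
  $\tr(\Sigma_0P+\Sigma_1P^{-1})$. This is the function of
  \cite[Thm.~2]{BJL}, whose minimizer is obtained there from the square root
  formula. To prove existence on the open cone instead, one has to keep
  minimizing sequences away from its boundary, and the same is true for the
  entropy used in~\cite{Mo}. In the variables $(X,Y)$ the constraint set is
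  closed and the cost is a squared Euclidean norm, so there is nothing to check.
\end{enumerate}
\end{remark}

\begin{example}
Take $\Sigma_0=I$ and
\[
  A=\begin{pmatrix}1&-1\\2&-1\end{pmatrix},\qquad
  X=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad
  Y=\begin{pmatrix}1&-1\\1&0\end{pmatrix}.
\]
Then $A=X^\top Y$ and $XX^\top=YY^\top$, so the polar factors are
\[
  P=X^\top X=\begin{pmatrix}1&1\\1&2\end{pmatrix},\qquad
  Q=X^{-1}Y=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.
\]
In agreement with \eqref{eq:square}, $J(A)-J(P)=9-3=\norm{X-Y}^2$.
\end{example}

\subsection{Lifted gradient flow}
The proof of the decomposition is complete. We now turn to the convergence
theorem from which it is deduced in~\cite{Mo}, and obtain that theorem as a
consequence.

Fix $\Sigma_1\in\Pos$. The \emph{lifted relative entropy} on $\Pos$ is
\begin{equation}\label{eq:F}
\begin{split}
  F(P)&=\frac n2-\frac12\tr\big(\Sigma_1^{-1}\pi(P)\big)
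        +\frac12\log\det\big(\Sigma_1^{-1}\pi(P)\big)\\
      &=\log\det P-\frac12\pair{\Sigma_1^{-1}P,P}+c,
\end{split}
\end{equation}
where $c$ does not depend on $P$. Writing $\Sigma_1^{-1}=L^\top L$, we see that
the form $\pair{\Sigma_1^{-1}U,V}=\pair{LU,LV}$ is symmetric and positive
definite. Consequently
\begin{equation}\label{eq:alpha}
  \alpha=\min\big\{\pair{\Sigma_1^{-1}S,S}\bigm| S\in\Symm,\ \norm{S}=1\big\}
\end{equation}
is positive, and the gradient $\nabla F(P)\in\Symm$ is characterized by
\begin{equation}\label{eq:grad}
  \pair{\nabla F(P),S}=\tr(P^{-1}S)-\pair{\Sigma_1^{-1}P,S},
  \qquad S\in\Symm.
\end{equation}
In other words, $\nabla F(P)$ is the orthogonal projection of
$P^{-1}\Sigma_0^{-1}-\Sigma_1^{-1}P$ onto $\Symm$. Thus
\begin{equation}\label{eq:flow}
  \dot P=\nabla F(P)
\end{equation}
is the flow of \cite[\S\,2.4.3]{Mo}. Its right-hand side is smooth on $\Pos$.

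\begin{lemma}\label{lem:contraction}
Any two solutions $P(t),R(t)\in\Pos$ of \eqref{eq:flow} satisfy
\[
  \norm{P(t)-R(t)}\le \ee^{-\alpha t}\norm{P(0)-R(0)}
\]
for all $t\ge0$ at which both are defined.
\end{lemma}

\begin{proof}
Let $E=P-R$, so that $P^{-1}-R^{-1}=-P^{-1}ER^{-1}$. Taking $S=E$ in
\eqref{eq:grad} gives
\[
  \frac12\frac{\ud}{\ud t}\norm{E}^2
  =-\tr(P^{-1}ER^{-1}E)-\pair{\Sigma_1^{-1}E,E}.
\]
If $P^{-1}=X^\top X$ and $R^{-1}=Y^\top Y$, then the trace is the sum of the
squared entries of $XEY^\top$. The right-hand side is therefore at most
$-\alpha\norm{E}^2$, and $\ee^{2\alpha t}\norm{E}^2$ is non-increasing.
\end{proof}

We apply the lemma twice, comparing a solution first with the equilibrium and
then with its own translate in time.

\begin{theorem}[Convergence of the flow]\label{thm:flow}
Let $\Sigma_0,\Sigma_1\in\Pos$. The function $F$ attains its maximum on $\Pos$
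at exactly one point $P_\infty$, and $P_\infty\Sigma_0P_\infty=\Sigma_1$.
For every $P(0)\in\Pos$, the solution of \eqref{eq:flow} exists in $\Pos$ for
all $t\ge0$ and satisfies
\[
  d^2(P(t),P_\infty)\le \ee^{-2\alpha t}\,d^2(P(0),P_\infty),
  \qquad
  0\ge F(P(t))\ge \ee^{-2\alpha t}F(P(0)),
\]
with $\alpha>0$ given by \eqref{eq:alpha}.
\end{theorem}

\begin{proof}
Let $P_\infty$ be the matrix given by Corollary~\ref{cor:section}.
Then $F(P_\infty)=0$ by \eqref{eq:F}. Also
$\Sigma_1^{-1}P_\infty\Sigma_0=P_\infty^{-1}$, so $\nabla F(P_\infty)=0$ by
\eqref{eq:grad}. Lemma~\ref{lem:contraction} with $R(t)\equiv P_\infty$ gives
the distance estimate for as long as the solution exists. In particular, $P(t)$
stays in a closed ball.

Along the flow, $\frac{\ud}{\ud t}F(P)=\norm{\dot P}^2\ge0$. Hence
$\log\det P(t)\ge F(P(t))-c\ge F(P(0))-c$. The positive semidefinite matrices
in a closed ball with determinant at least $\ee^{F(P(0))-c}$ form a compact
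set. This set lies in $\Pos$, because an invertible positive semidefinite
matrix is positive definite. So the solution exists for all $t\ge0$, and it
converges to $P_\infty$.

Since $F(P(t))\to F(P_\infty)=0$, we have
\begin{equation}\label{eq:dissipation}
  -F(P(t))=\int_0^\infty\norm{\dot P(s+t)}^2\,\ud s .
\end{equation}
At $t=0$ this shows that $F(P(0))\le0$, with equality only if the solution is
constant, that is, only if $P(0)=P_\infty$. As $P(0)$ is arbitrary, $P_\infty$
is the only maximizer.

Finally, apply Lemma~\ref{lem:contraction} to the solutions starting at
$P(s+h)$ and $P(s)$. Dividing by $h>0$ and letting $h\to0$, we obtain
$\norm{\dot P(s+t)}\le\ee^{-\alpha t}\norm{\dot P(s)}$. Inserted in
\eqref{eq:dissipation}, this gives $-F(P(t))\le-\ee^{-2\alpha t}F(P(0))$.
\end{proof}

\begin{remark}
Nothing is lost in the rate. The constant in \cite[Thm.~2.14]{Mo} is a uniform
lower bound for the Hessian of $-F$ on $\Pos$, and the value constructed in
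\cite[Lem.~2.12]{Mo} is \eqref{eq:alpha}. No larger bound is possible: the
second derivative of $-F$ at $\lambda I$ in the direction $S$ is
$\lambda^{-2}\tr(S^2)+\pair{\Sigma_1^{-1}S,S}$, and $\lambda$ can be
arbitrarily large.
\end{remark}

\section{Outlook}

\subsection{Other flows}
Besides \eqref{eq:flow}, one can approach the positive factor by a gradient
flow inside the fiber; its convergence is studied by Jansson and
Modin~\cite{JM}. Lemma~\ref{lem:balanced} suggests a third possibility, namely
to descend $\norm{X}^2+\norm{Y}^2$ on the set $X^\top Y=A$. For $\Sigma_0=I$
this is a balancing flow of the kind analyzed in~\cite{HM,LM}. It would be
interesting to compare the three flows as numerical methods.

\subsection{Infinite dimensions}
Dumont, Lacombe, and Vialard~\cite{DLV} have proved that the entropy flow
constrained to gradients of convex functions converges exponentially to the
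optimal map, for an absolutely continuous source with finite second moment and
a strongly log-concave target. They rely on Brenier's theorem for the existence
of that map. Our existence proof uses the compactness of closed balls, and so
is confined to finite dimensions. We do not know whether
Lemma~\ref{lem:balanced} has a counterpart for non-linear maps.

\end{document}
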